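# Delayed Blow–Up of FB–LISA in the Continuum Limit of ℓ₁–Regularized Cone–Beam Computed Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** FB–LISA is a stochastic forward–backward method, proposed by Bubba, Morotti, Porta, Ruggiero and Trombini for nonnegative ℓ₁–regularized least squares in cone–beam Computed Tomography. We show that its convergence theory has no resolution–independent counterpart. Consider $n$ equispaced views on a circle, and any data for which the zero image is not optimal. In the continuum model, under the hypotheses of the known convergence theorem or with eventually full batches, the iterates almost surely tend to zero in measure while their $L^2$ norm tends to infinity. The norms of all voxel minimizers also diverge as the discretization is refined. The divergence can stay hidden for a long time. If $r$ is the ratio of the object radius to the orbit radius, continuum projections determine the ℓ₁ term with an optimal error of order $r^n$, up to factors $\sqrt n$. For an explicit family of data, the full–batch method then needs at least order $r^{-n}/\sqrt n$ iterations to leave a neighbourhood of the phantom, and the base $1/r$ is optimal.

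**Keywords**: Forward–backward methods, Image reconstruction, Cone–beam transform, Lower bounds.

## 1 Introduction

Stochastic gradient methods are attractive in 3D Computed Tomography (CT) because a few projections are much cheaper to process than all of them. Bubba et al. [1] combined mini–batches of whole projections with a line–search and a growing batch size. They applied the resulting method, FB–LISA, to least squares with an ℓ₁ penalty and a nonnegativity constraint. Their theorem states that, for small steps and summable variances, every limit point is almost surely stationary. They propose convergence of the whole sequence as a next goal. Since the method is intended for very large volumes, we ask whether such guarantees can hold uniformly in the resolution.

We prove that they cannot, on the CT model of [1] itself, unless the zero image is optimal. In a cone–beam geometry, every set of positive volume supports an invisible perturbation that lowers the total mass. The ℓ₁ term therefore drives the reconstruction onto sets of vanishing volume. We also determine the exponential order of this driving force. It is so small that the iterates can appear stationary for exponentially many steps.

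The closest earlier work is by Pouchol and Verdier [2]. They prove that optimizers of nonnegative inverse problems have a singular part, for finitely many measurements, under analyticity and independence assumptions, when the data lie outside the image of the nonnegative cone. Their theorem for piecewise analytic detector functions excludes least squares. Our divergence result concerns penalized least squares, includes exact data, and allows a continuous detector. It is also known that ℓ₁ regularization is naturally posed over measures [3], and that some lasso solution has no more nonzero entries than there are measurements [4]. Neither fact rules out a bounded family of minimizers. Singular optimizers under prescribed two–dimensional marginals appear in [5].

If the constant vector belongs to the row space, the ℓ₁ norm of a nonnegative image is fixed by its data [6]. Related integral invariants in CT are studied in [7], and null spaces for finitely many views in [8, 9]. We are not aware of an earlier two–sided estimate of the distance from the constant function to the cone–beam row space. Our proofs use the projective equivalence between planar cone–beam and parallel–beam geometries [10], classical switching components, the cube argument familiar from Szemerédi's lemma and from sublevel set estimates [11], and Cormack's formula [12].

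Section 2 sets up the problem and states the results. Section 3 applies them to examples, and Section 4 lists what remains open. All proofs are in Appendix A.

## 2 Method

### 2.1 Problem and notation

Write $p=(\xi,p_3)\in\mathbb C\times\mathbb R$ for a point in space. The sources are $s_j=e^{2\pi i j/n}$, $j=1,\dots,n$, in the plane $p_3=0$. Fix $0<r<1$ and a bounded open convex set $\Omega$ with
$$\{|\xi|<r,\ p_3=0\}\subset\Omega\subset\{|\xi|<r\},$$
for example a ball or a cylinder. Functions on $\Omega$ are extended by zero. The $j$–th projection $A_j:L^2(\Omega)\to L^2(S^2)$ and its adjoint are
$$A_jx(\omega)=\int_0^\infty x(s_j+t\omega)\,dt,\qquad A_j^*u(p)=\frac{1}{|p-s_j|^2}\,u\Big(\frac{p-s_j}{|p-s_j|}\Big).$$
The Cauchy–Schwarz inequality gives $\|A_j\|^2\le L:=\operatorname{diam}(\Omega)/(1-r)^2$. Let $A=(A_j)_j$, and use the norm $\|b\|^2=\frac1n\sum_j\|b_j\|^2$ for data, so that $A^*b=\frac1n\sum_jA_j^*b_j$. An element of $\ker A$ is called a *ghost*.

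For $\mu>0$, the continuum form of the model in [1] is
$$\min_{x\in L^2(\Omega)}F(x)=f(x)+\mathcal R(x),\qquad f(x)=\tfrac12\|Ax-b\|^2,\quad \mathcal R(x)=\mu\|x\|_1+\iota_{\{x\ge0\}}. \tag{2.1}$$

To discretize, let $V_h$ average over the cubes of a grid of side $h$ that lie in $\Omega$, with value zero elsewhere. Let $Q_h$ average each projection over finitely many detector cells of diameter at most $\delta_h$, where $\delta_h\to0$ as $h\to0$. We also allow $Q_h=I$, with $\delta_h=0$. The voxel problem is
$$\min_{x\in\operatorname{ran}V_h}F_h(x)=\tfrac12\|Q_h(Ax-b)\|^2+\mathcal R(x). \tag{2.2}$$
Up to scaling, this is the finite–dimensional model of [1].

### 2.2 FB–LISA for 3D CT

For a mini–batch $\mathcal N$ of views, let $f_{\mathcal N}(x)=\frac1{2|\mathcal N|}\sum_{j\in\mathcal N}\|A_jx-b_j\|^2$. Starting from $x^{(0)}\ge0$, FB–LISA computes
$$x^{(k+1)}=\big(x^{(k)}-\alpha_k\nabla f_{\mathcal N_k}(x^{(k)})-\alpha_k\mu\big)_+ .$$
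Given $\alpha_0>0$ and $\beta\in(0,1)$, the step $\alpha_k$ is the first of the trial values $\alpha_0,\beta\alpha_0,\beta^2\alpha_0,\dots$ for which $d^{(k)}=x^{(k+1)}-x^{(k)}$ satisfies
$$f_{\mathcal N_k}(x^{(k+1)})\le f_{\mathcal N_k}(x^{(k)})+\langle\nabla f_{\mathcal N_k}(x^{(k)}),d^{(k)}\rangle+\frac{\|d^{(k)}\|^2}{2\alpha_k}. \tag{2.3}$$
Every step of size at most $1/L$ is accepted, so $\tilde\alpha:=\min\{\alpha_0,\beta/L\}\le\alpha_k\le\alpha_0$. Put $e^{(k)}=\nabla f(x^{(k)})-\nabla f_{\mathcal N_k}(x^{(k)})$. We consider two regimes.

- **(H1)** $\alpha_0\le1/(2L)$, and $\mathbb E_k\|e^{(k)}\|^2\le\varepsilon_k$ for a summable sequence $\{\varepsilon_k\}$, where $\mathbb E_k$ is the expectation given the past. These are the step and variance hypotheses of [1, Theorem 1].
- **(H2)** $\alpha_0$ is arbitrary, and $\mathcal N_k=\{1,\dots,n\}$ for all $k\ge k_0$. The schedule of [1, Algorithm 1] has this property when its cap on the batch size is $n$.

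**Theorem 1.** *Let $n\ge1$ and $\mu>0$, and let $b$ be any data with $\inf F<F(0)$.*

*(i) Every minimizing sequence for (2.1) tends to zero in measure, while its mass stays bounded away from zero and its $L^2$ norm tends to infinity. In particular, (2.1) has no minimizer.*

*(ii) Under (H1) or (H2), the FB–LISA iterates almost surely form a minimizing sequence, so they have no weak limit point in $L^2(\Omega)$. Under (H2), there is $c>0$, depending on the problem and the run, such that for all large $k$*
$$\|x^{(k)}\|\ge c\,k^{1/(2^{n+4}+2)}.$$

*(iii) As $h\to0$, $\ \inf\{\|x\|:x\in\operatorname{argmin}F_h\}\to\infty$.*

Theorem 1 of [1] concerns a fixed finite dimension and is not contradicted. Part (iii) says that all the limit points it allows escape to infinity under refinement.

The strength of the mechanism is measured by
$$\kappa_n=\sup\Big\{\int g:\ Ag=0,\ \|g\|\le1\Big\}=\operatorname{dist}(1,\operatorname{ran}A^*).$$
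Write $\omega'=\omega_1+i\omega_2$. Choose $c_0>0$, depending only on $\Omega$, such that $|\omega'|\ge c_0$ on every ray from the unit circle that meets $\Omega$. Define
$$w_j(\omega)=\frac{\operatorname{Re}\big(s_j^2\,\overline{\omega'}^{\,2}\big)}{\max\{|\omega'|,c_0\}^4},\qquad \eta=1-A^*w. \tag{2.4}$$
The $w_j$ are bounded and Lipschitz, uniformly in $j$ and $n$. In the next two theorems, $c$ and $C$ are positive constants depending only on $\Omega$.

**Theorem 2.** *For every $n\ge1$,*
$$c\,\frac{r^n}{\sqrt n}\le\kappa_n\le\|\eta\|\le C\sqrt n\,r^n .$$
*Moreover, every nonnegative $x\in L^2(\Omega)$ satisfies*
$$\big|\,\|x\|_1-\langle w,Ax\rangle\big|\le\frac{(n+1)r^n}{(1-r^n)^2}\,\|x\|_1 .$$

Replacing $\mu\|x\|_1$ by $\mu\langle w,Ax\rangle$ turns (2.1), up to an additive constant, into the *unpenalized* problem
$$\min_{x\ge0}\ \tfrac12\|Ax-(b-\mu w)\|^2. \tag{2.5}$$

**Theorem 3.** *(i) Let $\alpha_0\le1/L$, and let the data and the mini–batches be arbitrary. Generate $\tilde x^{(k)}$ from the same starting point and mini–batches, with $\mu\|x\|_1$ replaced by $\mu\langle w,Ax\rangle$. Then*
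$$\|x^{(k)}-\tilde x^{(k)}\|\le C\alpha_0\mu\sqrt n\,r^n\,k .$$
*For (2.2), the same holds with $Q_hw$ in place of $w$ and $\sqrt n\,r^n+\delta_h$ in place of $\sqrt n\,r^n$.*

*(ii) Let $z\in L^2(\Omega)$ be nonnegative, and let $b=Az+\mu w$. Under (H2), the iterates for (2.1) satisfy*
$$\|x^{(k)}-z\|\le\|x^{(0)}-z\|+C\alpha_0\mu\,\big(k_0+\sqrt n\,r^n\,k\big).$$

*(iii) In the setting of (ii), use full batches from the start and take $x^{(0)}=z$. Let $T(z)\in\mathbb N\cup\{\infty\}$ be the first $k$ with $\|x^{(k)}-z\|>1/2$. Then*
$$\frac{c\,r^{-n}}{\alpha_0\mu\sqrt n}\ \le\ \min_{z\ge0,\ \|z\|=1}T(z)\ \le\ 1+\frac{C\sqrt n\,r^{-n}}{\tilde\alpha\mu}.$$

## 3 Examples

**Exact data.** Let $b=Ax^\dagger$, where $x^\dagger\ge0$ is nonzero, and let $\mu<\|Ax^\dagger\|^2/\|x^\dagger\|_1$. Then $F(tx^\dagger)<F(0)$ for small $t>0$, so Theorem 1 applies. The relative error of the continuum iterates under (H1) or (H2) tends to infinity. So does that of the voxel minimizers as $h\to0$. No measurement noise is needed.

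**Apparent convergence.** Fix a nonzero phantom $z\ge0$ and take $b=Az+\mu w$. These data differ from exact data by $O(\mu)$. Since $\nabla f(z)+\mu=\mu\eta$, the gradient mapping, which is the residual controlled in the proof in [1], has norm at most $C\mu\sqrt n\,r^n$ at $z$. The same is true at every nonnegative image with the same projections as $z$.

On the other hand,
$$F(0)-F(z)=\tfrac12\|Az\|^2-\mu\langle\eta,z\rangle,\qquad \|w\|\,\|Az\|\ge\|z\|_1-\|\eta\|\,\|z\|.$$
Hence $F(z)<F(0)$ for large $n$. Under (H2), the iterates then diverge by Theorem 1, yet their distance from $z$ grows by at most $C\alpha_0\mu\sqrt n\,r^n$ per full–batch step.

**Size of the effect.** For 36 views, as in two of the experiments in [1], and $r=0.1$, Theorem 2 determines the ℓ₁ term from continuum data with relative error below $10^{-34}$. With a realistic detector, the term $\delta_h$ dominates in Theorem 3(i). For $\alpha_0\le1/L$, the penalty then acts essentially as a shift of the data while $k\ll1/(\alpha_0\mu\delta_h)$.

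**Box constraints.** Adding a constraint $x\le M$ to (2.1) restores existence, by weak compactness. However, for all data the minimizer is unique and takes only the values $0$ and $M$. Indeed, suppose that $E=\{t\le x\le M-t\}$ has positive measure for some $t>0$. With the ghost $g$ of Lemma 4 below, $x-tg$ is feasible and has a smaller objective. Thus all minimizers are binary. The midpoint of two minimizers is also a minimizer, so they coincide.

**Parallel beams.** For parallel projections, $1=A^*w$ holds exactly for a suitable $w$. Then $z$ is a minimizer for the data $Az+\mu w$, and the analogue of Theorem 1 is false. The divergence therefore depends on the cone–beam geometry, and does not follow from undersampling alone.

## 4 Conclusions

For circular cone–beam CT with a nonzero optimal image, the convergence theorem for FB–LISA cannot be strengthened to weak subsequential convergence in the continuum. Nor can it be supplemented by a bound on the limit points that is uniform in the resolution. For the data of Theorem 3, the shortest time needed to leave a unit–norm phantom is $r^{-n}$ up to factors $\sqrt n$, when $\mu$ and the step parameters are fixed.

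We do not claim that the exponent in Theorem 1(ii) is sharp, and Theorem 1(iii) comes without a rate. Runs with a permanently capped batch and persistent variance are covered only by Theorem 3(i). It would be interesting to know whether their sampling noise prevents the blow–up.

## Appendix A. Divergence results

We first construct ghosts on arbitrary sets, then prove Theorems 1–3 in order.

**Lemma 4.** *Let $m=2^{n+3}$. There is $c_1=c_1(\Omega,n)>0$ such that every measurable $E\subset\Omega$ admits a ghost $g$ with*
$$|g|\le\mathbf 1_E,\qquad\int g\ge c_1|E|^m .$$

*Proof.* Constants in this proof depend on $\Omega$ and $n$. Assume $\delta=|E|>0$, and put $\sigma=\delta/(4\pi)$. The set $\Omega\cap\{|p_3|<\sigma\}$ has measure at most $\delta/2$. After a reflection in the source plane if necessary, $E'=E\cap\{p_3\ge\sigma\}$ has measure at least $\delta/4$.

The map $\Pi(\xi,p_3)=(\xi,1)/p_3$ is an involution of the upper half–space, with Jacobian of modulus $p_3^{-4}$. Thus $S_0=\Pi(E')$ has measure at least $c\delta$, and lies in the ball of radius $D=\sqrt2/\sigma$ about the origin. Put $v_j=(s_j,1)$, so that $|v_j|=\sqrt2$. For $\omega_3>0$,
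$$\Pi(s_j+t\omega)=\frac{(\omega',0)}{\omega_3}+Zv_j,\qquad Z=\frac1{t\omega_3}. \tag{A1}$$

Let $W$ be the volume of the ball of radius $2D$. We construct numbers $t_j>0$ and sets $S_j=S_{j-1}\cap(S_{j-1}-t_jv_j)$ such that $\rho_j=|S_j|/(2W)$ satisfies
$$\rho_j\ge\rho_{j-1}^2,\qquad t_j\ge D\rho_{j-1}/3 . \tag{A2}$$
Given $S_{j-1}$, let $N=\lceil1/\rho_{j-1}\rceil\le2/\rho_{j-1}$ and $\tau=D/(\sqrt2N)$. The translates $S_{j-1}+l\tau v_j$, $0\le l<N$, lie in the ball of radius $2D$. Their measures sum to $N|S_{j-1}|\ge2W$. By Bonferroni's inequality, the measures of their pairwise intersections sum to at least $N|S_{j-1}|/2$. Some pair $l<l'$ therefore intersects in measure at least $|S_{j-1}|/(N-1)\ge\rho_{j-1}|S_{j-1}|$. The choice $t_j=(l'-l)\tau$ gives (A2).

By construction, $S_n+\sum_j\epsilon_jt_jv_j\subset S_0$ for all $\epsilon\in\{0,1\}^n$. Define
$$G=\sum_{\epsilon\in\{0,1\}^n}(-1)^{\epsilon_1+\dots+\epsilon_n}\,\mathbf 1_{S_n+\sum_j\epsilon_jt_jv_j},\qquad g(p)=2^{-n}\sigma^2p_3^{-2}\,G(\Pi p)$$
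for $p_3>0$, and $g=0$ elsewhere. Then $|g|\le\mathbf 1_{E'}$.

For each $j$, $G$ is the difference between a function and its translate by $t_jv_j$. Its integrals along lines parallel to $v_j$ therefore vanish. In (A1) we have $p_3^{-2}\,|dt|=|dZ|/\omega_3$, and $G$ is supported in the upper half–space. Hence $A_jg=0$.

Finally, changing variables and writing the $n$–fold difference as an integral gives
$$\begin{aligned}\int g&=2^{-n}\sigma^2\int G(q)\,q_3^{-2}\,dq\\&=2^{-n}\sigma^2(n+1)!\int_{S_n}\int_0^{t_1}\!\!\cdots\!\int_0^{t_n}(q_3+u_1+\dots+u_n)^{-n-2}\,du\,dq .\end{aligned}$$
Here $0<q_3+\sum_ju_j\le D$, since $q+\sum_jt_jv_j\in S_0$. By (A2), $|S_n|\ge cD^3\rho_0^{2^n}$ and $\prod_jt_j\ge cD^n\rho_0^{2^n-1}$. Consequently
$$\int g\ge cD^{-1}\rho_0^{2^{n+1}-1}\ge c\,\delta^{m-3},$$
because $D^{-1}\ge c\delta$ and $\rho_0\ge c\delta^4$. Since $\delta\le|\Omega|$, the claim follows. ∎

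The next lemma is a standard forward–backward argument; compare [13, 14]. We include it because no minimizer is available. Under (H1), set $k_0=0$.

**Lemma 5.** *Under (H1) or (H2), $F(x^{(k)})\to\inf F$ almost surely. Under (H2), for every $y\ge0$ in $L^2(\Omega)$ and every $k>k_0$,*
$$F(x^{(k)})-F(y)\le\frac{\|x^{(k_0)}-y\|^2}{2\tilde\alpha(k-k_0)} . \tag{A3}$$

*Proof.* For $k\ge k_0$, inequality (2.3) holds with $f$ in place of $f_{\mathcal N_k}$. Under (H1) this is the descent lemma, and under (H2) it is the line–search condition. We combine it with the convexity of $f$ and the inclusion
$$-d^{(k)}/\alpha_k-\nabla f_{\mathcal N_k}(x^{(k)})\in\partial\mathcal R(x^{(k+1)}).$$
With $a_k=\|x^{(k)}-y\|$, this gives
$$F(x^{(k+1)})-F(y)\le\frac{a_k^2-a_{k+1}^2}{2\alpha_k}+\langle e^{(k)},x^{(k+1)}-y\rangle . \tag{A4}$$
Taking $y=x^{(k)}$ yields $F(x^{(k+1)})\le F(x^{(k)})+\frac{\alpha_0}{2}\|e^{(k)}\|^2$. Under (H2) the errors vanish for $k\ge k_0$, so the values decrease. Multiplying (A4) by $2\alpha_k$ and summing proves (A3), which is trivial when its left side is negative.

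In both regimes $\sum_k\|e^{(k)}\|^2<\infty$ almost surely. On this event $F(x^{(k)})$ has a limit $F_\infty$, and $\sum_{k<K}\|e^{(k)}\|=o(\sqrt K)$. Suppose that $F(y)<F_\infty-\theta$ for some $y$ and some $\theta>0$. For large $k$, (A4) gives
$$a_{k+1}^2\le a_k^2-2\tilde\alpha\theta+2\alpha_0\|e^{(k)}\|a_{k+1}.$$
In particular $a_{k+1}\le a_k+2\alpha_0\|e^{(k)}\|$, so $\max_{k\le K}a_k=o(\sqrt K)$. Summing the displayed inequality now gives $2\tilde\alpha\theta K\le o(K)$, a contradiction. ∎

**Proof of Theorem 1.** (i) Let $x\ge0$ and $t>0$. Take the ghost $g$ of Lemma 4 for $E=\{x\ge t\}$. Then $y=x-tg$ satisfies $0\le y\le2x$ and $Ay=Ax$, so
$$F(x)-\inf F\ge F(x)-F(y)\ge c_1\mu\,t\,|\{x\ge t\}|^m . \tag{A5}$$
Every minimizing sequence therefore tends to zero in measure.

Put $\Delta=(F(0)-\inf F)/2>0$, and choose bounded data $b'$ with $\|b-b'\|^2\le\Delta$. If $F(x)\le F(0)-\Delta$, then
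$$\tfrac12\|Ax\|^2+\Delta\le\langle b,Ax\rangle\le\|A^*b'\|_\infty\|x\|_1+\tfrac12\|Ax\|^2+\tfrac\Delta2 .$$
Hence $\|x\|_1\ge m_0$ for a constant $m_0>0$ independent of $x$. With $t_0=m_0/(2|\Omega|)$, we obtain
$$\frac{m_0}2\le\int_{\{x\ge t_0\}}x\le|\{x\ge t_0\}|^{1/2}\,\|x\| . \tag{A6}$$
Along a minimizing sequence the measure on the right tends to zero, so the norm tends to infinity.

(ii) The first assertion follows from (i) and Lemma 5, since weakly convergent sequences are bounded. Assume (H2). For large $k$, apply (A5) and (A6) with $x=x^{(k)}$ and $t=t_0$, and use the resulting $y$ in (A3). This gives
$$c\,\|x^{(k)}\|^{-2m}\le F(x^{(k)})-F(y)\le\frac{\big(\|x^{(k_0)}\|+2\|x^{(k)}\|\big)^2}{2\tilde\alpha(k-k_0)} .$$
Since $\|x^{(k)}\|\to\infty$, it follows that $\|x^{(k)}\|^{2m+2}\ge c'k$ for large $k$.

(iii) Each $F_h$ is coercive on a finite–dimensional space, so it has minimizers. Suppose that minimizers $x_h$ stay bounded along a sequence $h\to0$. Passing to a subsequence, $x_h\rightharpoonup\bar x\ge0$. The orthogonal projections $V_h$ and $Q_h$ converge strongly to the identity. Thus $Q_h(Ax_h-b)\rightharpoonup A\bar x-b$, and for every $y\ge0$,
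$$F(\bar x)\le\liminf F_h(x_h)\le\lim F_h(V_hy)=F(y).$$
Then $\bar x$ minimizes $F$, contrary to (i). ∎

**Proof of Theorem 2.** *Upper bound.* From (2.4), $A_j^*w_j(p)=\operatorname{Re}\,(1-\xi/s_j)^{-2}$ on $\Omega$. Expanding in powers of $\xi$ and averaging over the roots of unity gives
$$\eta(p)=-\operatorname{Re}\sum_{l\ge1}(ln+1)\,\xi^{ln},\qquad|\eta(p)|\le\frac{(n+1)|\xi|^n}{(1-r^n)^2}.$$
The mass estimate follows from $\int x-\langle w,Ax\rangle=\langle\eta,x\rangle$. Since $\int_\Omega|\xi|^{2n}\le Cr^{2n}/(n+1)$, we also obtain $\|\eta\|\le C\sqrt n\,r^n$. Finally, $\kappa_n\le\|\eta\|$ by definition.

*A planar ghost.* Let $T_n$ and $P_l$ be the Chebyshev and Legendre polynomials. Consider the chord
$$\{\zeta:\ |\zeta|<1,\ \operatorname{Re}(\zeta e^{-i\psi})=\cos\gamma\},\qquad0<\gamma<\pi .$$
Cormack's formula [12] states that the integral of $P_l(2|\zeta|^2-1)$ along this chord is $2\sin((2l+1)\gamma)/(2l+1)$. Direct integration shows that the integral of $\operatorname{Re}\zeta^n$ is $2\sin((n+1)\gamma)\cos(n\psi)/(n+1)$.

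Expand
$$T_n(r\cos\gamma)=\sum_{l=0}^nt_l\,e^{i(2l-n)\gamma}.$$
The coefficients are real, and $t_0=r^n/2$. Parseval's identity gives $\sum_lt_l^2\le1$. On the unit disc, define
$$\varphi(\zeta)=\sum_{l=0}^n(2l+1)\,t_l\,P_l(2|\zeta|^2-1)-(n+1)\operatorname{Re}\zeta^n .$$
Because $\sum_lt_l\sin((2l+1)\gamma)=\sin((n+1)\gamma)\,T_n(r\cos\gamma)$, the integral of $\varphi$ along the chord is
$$2\sin((n+1)\gamma)\,\big[T_n(r\cos\gamma)-\cos n\psi\big]. \tag{A7}$$

Set $g_0(\xi)=\varphi(\xi/r)$ for $|\xi|<r$, and $g_0=0$ otherwise. The line $\operatorname{Re}(\xi e^{-i\psi})=r\cos\gamma$ passes through $s_j$ precisely when $r\cos\gamma=\cos(\psi-2\pi j/n)$. In that case (A7) vanishes. The sources lie outside the disc, so $g_0$ integrates to zero along every planar ray from every source.

By orthogonality, the mean of $\varphi$ on the disc is $t_0$, and its mean square is $\sum_l(2l+1)t_l^2+(n+1)/2\le4n$. Hence
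$$\int g_0=\tfrac\pi2r^{n+2},\qquad\|g_0\|^2\le4\pi r^2n . \tag{A8}$$

*Lifting to three dimensions.* Fix a closed ball $B\subset\Omega\cap\{p_3>0\}$. For $a\in B$, consider the cone $K_a$ of points
$$p=a+\lambda\big((\xi,0)-a\big),\qquad|\xi|<r,\quad0<\lambda<1 .$$
It lies in $\Omega$ by convexity, and its volume element is $a_3\lambda^2\,d\lambda\,d\xi$. Define $g_a(p)=\lambda^{-2}g_0(\xi)$ on $K_a$, and $g_a=0$ elsewhere. Then $\int g_a=a_3\int g_0$.

Rays with $\omega_3\le0$ miss $K_a$. Along $p=s_j+t\omega$, with $\omega_3>0$ and $0<t<a_3/\omega_3$, the cone coordinates are
$$\lambda=1-\frac{t\omega_3}{a_3},\qquad(\xi,0)=s_j+\tau u,\qquad\tau=\frac t\lambda,\qquad u=\omega-\frac{\omega_3}{a_3}(a-s_j).$$
The vector $u$ is horizontal, $d\tau=\lambda^{-2}dt$, and $\tau$ runs over $(0,\infty)$. Therefore
$$A_jg_a(\omega)=\int_0^\infty g_0(s_j+\tau u)\,d\tau=0 .$$

The function $g_a$ need not be square integrable near its apex, so we average and put $g=\int_Bg_a\,da$. Since $A_j$ is also bounded on $L^1$, Fubini's theorem gives $Ag=0$, and $\int g\ge c\int g_0$. On $K_a$ we have $\lambda\ge|p-a|/\operatorname{diam}\Omega$. Hence $\int_B\lambda^{-2}\mathbf 1_{K_a}(p)\,da\le C$ uniformly in $p$. The Cauchy–Schwarz inequality yields
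$$|g(p)|^2\le C\int_B\lambda^{-2}g_0(\xi)^2\,\mathbf 1_{K_a}(p)\,da .$$
Integrating in $p$ gives $\|g\|\le C\|g_0\|$. By (A8), $\kappa_n\ge\int g/\|g\|\ge c\,r^n/\sqrt n$. ∎

**Proof of Theorem 3.** (i) Both runs accept $\alpha_0$ at every iteration. The second run is
$$\tilde x^{(k+1)}=\big(\tilde x^{(k)}-\alpha_0\nabla f_{\mathcal N_k}(\tilde x^{(k)})-\alpha_0\mu A^*w\big)_+ .$$
The positive part and the map $I-\alpha_0\nabla f_{\mathcal N_k}$ are nonexpansive. The distance between the runs therefore grows by at most $\alpha_0\mu\|\eta\|$ per step, and Theorem 2 applies. For (2.2), $\eta$ is replaced by $V_h(1-A^*Q_hw)$. Its norm is at most
$$\|\eta\|+\sqrt L\,\|w-Q_hw\|\le\|\eta\|+C\delta_h .$$

(ii) Put $F_{\mathcal N}=f_{\mathcal N}+\mathcal R$ and $\eta_{\mathcal N}=1-\frac1{|\mathcal N|}\sum_{j\in\mathcal N}A_j^*w_j$. For the given data and any $x\ge0$,
$$F_{\mathcal N}(x)-F_{\mathcal N}(z)=\frac1{2|\mathcal N|}\sum_{j\in\mathcal N}\|A_j(x-z)\|^2+\mu\langle\eta_{\mathcal N},x-z\rangle . \tag{A9}$$
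By (2.3), inequality (A4) holds at every iteration for $F_{\mathcal N_k}$, with no error term. Take $y=z$ and $a_k=\|x^{(k)}-z\|$. Then (A9) gives $a_{k+1}^2\le a_k^2+2\alpha_0\mu\|\eta_{\mathcal N_k}\|a_{k+1}$, and hence
$$a_{k+1}\le a_k+2\alpha_0\mu\|\eta_{\mathcal N_k}\| .$$
We always have $\|\eta_{\mathcal N_k}\|\le C$, and $\eta_{\mathcal N_k}=\eta$ for $k\ge k_0$. Summing proves the claim.

(iii) The lower bound is (ii) with $k_0=0$. For the upper bound, let $g^*$ be the normalized projection of $1$ onto $\ker A$. Then $\|g^*\|=1$ and $\langle\eta,g^*\rangle=\int g^*=\kappa_n>0$. The function
$$\Phi(d)=\tfrac12\|Ad\|^2+\mu\langle\eta,d\rangle$$
satisfies $\Phi(d-tg^*)=\Phi(d)-t\mu\kappa_n$. Let $d^*$ minimize $\Phi$ over the closed unit ball, which is weakly compact. The preceding identity shows that $\|d^*\|=1$ and that
$$\Phi(d)\ge\Phi(d^*)+\mu\kappa_n/2\qquad\text{whenever }\|d\|\le1/2 .$$

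Choose $z=|d^*|$ and $y=z+d^*\ge0$. By (A9), $F(x)-F(z)=\Phi(x-z)$ for all $x\ge0$. If $k\ge1$ and $\|x^{(k)}-z\|\le1/2$, then (A3) gives
$$\frac{\mu\kappa_n}2\le F(x^{(k)})-F(y)\le\frac1{2\tilde\alpha k}.$$
Thus $T(z)\le1+1/(\tilde\alpha\mu\kappa_n)$, and the lower bound of Theorem 2 completes the proof. ∎
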